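# Stability and Optimal Rates for Learning Memory Kernels in Nonlinear Generalized Langevin Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang and Lu bounded the error of a learned memory kernel by the errors of two correlation functions. Their theorem is one-dimensional and assumes exponential decay and coercivity. We extend it to matrix kernels without decay, and we remove the coercivity assumption at the cost of an arbitrarily small change of weight. We then pass from correlation errors to data. From $M$ independent trajectories, sampled with step $\Delta$ and noise level $\sigma$, a globally convergent iteration recovers a kernel of Sobolev regularity $s>1/2$ with mean squared error of order
$$M^{-1}+(\sigma^4\Delta^2/M)^{2s/(2s+5)}+\Delta^{2s}.$$
This holds in every dimension, for nonlinear time-dependent forces, and without stationarity. When $\sigma^2\Delta\le1$, the first two terms are necessary for every admissible force, and the third is necessary already for zero force.

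## 1 Introduction

Eliminating the unresolved variables of a large system leads to a generalized Langevin equation (GLE) [Zwa61, Mor65]. Its friction and the covariance of its noise are governed by one function, the memory kernel $\gamma$, which usually has to be inferred from trajectories.

Many methods are available, including rational approximation [LBL16], Prony series [BSJ+21] and the fitting of discretized correlation functions [TDN24]. Jung, Hanke and Schmid [JHS17] correct a trial kernel repeatedly until simulated and observed correlations agree. Hanke [Han21] analysed such iterations for the linear equation. With nonlinear forces they have been studied numerically, and they can produce functions that are not covariances [JJ26].

The closest guarantee is due to Lang and Lu [LL24, Theorem 4.2]. The velocity and force correlations $h$ and $g$ satisfy $g=\gamma*h$. Given approximations $h_\varepsilon,g_\varepsilon$, they show that the minimizer $\gamma_\varepsilon$ of a Sobolev loss obeys
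$$\|\gamma-\gamma_\varepsilon\|_\omega^2\le\frac{2}{m_\omega}\Big(M_\omega^\gamma\|h-h_\varepsilon\|_\omega^2+\|g-g_\varepsilon\|_{1,\omega}^2\Big)\tag{1.1}$$
in $L^2$ and $H^1$ norms with weight $e^{-2\omega t}$. All functions are scalar, smooth and exponentially decaying, and the coercivity constant $m_\omega$ is assumed positive. The right side is not estimated in terms of the data, and it need not vanish as the sample grows, because estimating $g$ involves evaluating the force at noisy velocities. For the double well $F(v)=4v-v^3$ and a standard normal $\xi$, for example, $\mathbb E F(v+\sigma\xi)=F(v)-3\sigma^2v$.

Later work addresses neighbouring questions. For equations driven by white noise, [LL25] bounds trajectory errors by kernel errors. Yang, Gao and Chen [YGC26] prove a finite-sample bound for scalar equations with Brownian or Lévy forcing. It requires replicas sharing a common history and depends on the singular values of the design matrix. Minimax rates are known for regression models that are linear in the kernel [ZWL25]. We know of no convergence rate, or lower bound, for the nonlinear model of [LL24] with noisy observations.

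We improve (1.1) in two ways. First, we replace the infimum that defines $m_\omega$ by a geometric mean, which is positive whenever $h_\varepsilon(0)$ is invertible. The resulting Theorem 4.2 holds for matrix kernels without decay and contains (1.1).

Second, and this is our main result, we determine how accurately the kernel can be learned from data. Theorem 4.3 shows that, even for a nonlinear force, the correlation of the acceleration alone determines $\gamma$ in a bi-Lipschitz way. Thus $g$ is not needed. From $M$ trajectories on $[0,T]$ we construct an estimator $\tilde\gamma$ such that, for every $T_0<T$,
$$\mathbb E\|\tilde\gamma-\gamma\|^2_{L^2(0,T_0)}\le C\Big[\frac1M+\Big(\frac{\sigma^4\Delta^2}{M}\Big)^{\frac{2s}{2s+5}}+\Delta^{2s}\Big].\tag{1.2}$$
Theorem 5.3 gives the matching lower bounds. The estimator is a smoothed and projected version of the force-correlation iteration of [JHS17]. Unlike the Sobolev loss, it requires the temperature and the initial law to be known.

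Section 2 collects preliminaries and Section 3 describes the estimator. Section 4 proves the stability theorems, Section 5 proves the rates, and Section 6 lists what remains open.

## 2 Preliminary

### 2.1 Generalized Langevin equations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $X:Y$ for the Frobenius product, and $(f*g)(t)=\int_0^tf(t-u)g(u)\,du$. With mass and temperature scaled to one, the GLE in $\mathbb R^d$ is
$$v'(t)=F(t,v(t))-(\gamma*v)(t)+R(t),\qquad \mathbb E[R(t)R(t')^\top]=\gamma(t-t').\tag{2.1}$$
Here $R$ is a measurable centred Gaussian process independent of $v(0)$, and kernels are extended by $\gamma(-t)=\gamma(t)^\top$. Except in Sections 2.3 and 4.1, time ranges over a fixed interval $[0,T]$.

**Assumption 1.** The variable $v(0)$ has moments of all orders. The force $F$ and its derivatives $DF,D^2F$ in $v$ are continuous, and for some $\Lambda,q\ge0$,
$$x\cdot DF(t,v)x\le\Lambda|x|^2,\qquad |F|+|DF|+|D^2F|\le\Lambda(1+|v|)^q .$$

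This covers all the forces in [LL24], including the double well with Duffing drift.

Fix $A>0$ and $s>1/2$. Let $\mathcal K$ be the set of continuous $\gamma:[0,T]\to\mathbb R^{d\times d}$ with $\sup|\gamma|\le A$ such that $\gamma(t-t')$ is a covariance on $[0,T]^2$. Set
$$\mathcal G=\{\gamma\in\mathcal K:\|\gamma\|_{H^s(0,T)}\le A\}.$$
Both sets are convex, and $\mathcal G$ is compact in $C[0,T]$. Smoothness is imposed only for $t\ge0$, so a kink at the origin, as in $e^{-|t|}$, is allowed for every $s$.

Constants $c,C>0$ depend only on $d,T,T_0,A,s,\Lambda,q$ and the law of $v(0)$. The symbol $\Xi$ denotes any quantity of the form $C(1+|v(0)|+\|R\|_{L^2(0,T)})^C$. Each moment of $\Xi$ is bounded uniformly over $\mathcal K$.

### 2.2 Volterra equations

Along a solution $v$, define the response matrix $J(t,u)$ for $u\le t$ by
$$\partial_tJ(t,u)=DF(t,v(t))J(t,u)-\int_u^t\gamma(t-x)J(x,u)\,dx,\qquad J(u,u)=I,$$
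and put $(\mathcal Je)(t)=\int_0^tJ(t,u)e(u)\,du$. By variation of constants [GM70], $y=\mathcal Je$ solves $y'=DF\,y-\gamma*y+e$ with $y(0)=0$, and $J$ satisfies the adjoint equation
$$\partial_uJ(t,u)=-J(t,u)DF(u,v(u))+\int_u^tJ(t,x)\gamma(x-u)\,dx .$$
For a matrix $X$, let $D^2F:X$ be the vector with entries $\nabla^2F_i:X$, evaluated along $v$.

**Lemma 2.1.** *For $\gamma\in\mathcal K$ and $R\in L^2(0,T)$, equation (2.1) has a unique solution, and*
$$|v|+|v'-R|\le\Xi,\qquad |J|\le C,\qquad|\partial_tJ|+|\partial_uJ|\le\Xi.\tag{2.2}$$
*The map $(\gamma,R)\mapsto v\in C[0,T]$ is $C^2$. Its derivative in $\gamma$ in a continuous direction $f$ is $-\mathcal J(f*v)$. Its first two derivatives in $R$ in a direction $e$ are $\mathcal Je$ and $\mathcal J\big(D^2F:(\mathcal Je)(\mathcal Je)^\top\big)$.*

*Proof.* Assumption 1 gives $v\cdot F(t,v)\le\Lambda|v|+\Lambda|v|^2$. Hence, almost everywhere,
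$$|v|'\le\Lambda+\Lambda|v|+A\int_0^t|v|+|R|.$$
Gronwall's inequality bounds the unique local solution, which is therefore global. The same argument applied to the columns of $J$ gives $|J|\le C$. The remaining bounds follow from the equations for $v$ and $J$.

The integral form of (2.1) is $C^2$ in $(\gamma,R,v)$. Its derivative in $v$ is the identity minus a Volterra operator, and is thus invertible. The implicit function theorem gives smoothness, and differentiating (2.1) gives the formulas. ∎

We always take $v'(t)$ to mean the right side of (2.1). It is continuous in mean square, and $\mathbb E|v'(t)|^4\le C$. Define the acceleration correlation and its remainder by
$$a_\gamma(t,t')=\mathbb E[v'(t)v'(t')^\top],\qquad N_\gamma(t,t')=a_\gamma(t,t')-\gamma(t-t').$$

### 2.3 Laplace transform

For $\omega\ge0$ and fixed $\alpha_1,\alpha_2>0$, let $L^2_\omega$ and $H^1_\omega$ be the spaces with norms
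$$\|f\|_\omega^2=\int_0^\infty|f|^2e^{-2\omega t}dt,\qquad\|f\|_{1,\omega}^2=\alpha_1\|f\|_\omega^2+\alpha_2\|f'\|_\omega^2 .$$
If $f\in L^2_\omega$, its Laplace transform $\hat f$ lies in the Hardy space of exponent 2 on $\operatorname{Re}z>\omega$. With $z=\omega+iy$, Plancherel's theorem gives
$$\|f\|_\omega^2=\frac1{2\pi}\int|\hat f(z)|^2dy,\qquad\|f*k\|_{1,\omega}^2=\frac1{2\pi}\int(\alpha_1+\alpha_2|z|^2)\,|\hat f(z)\hat k(z)|^2dy.\tag{2.3}$$

Let $P_\delta$ denote convolution on $\mathbb R$ with the Poisson kernel $\delta/(\pi(\delta^2+y^2))$. Every $\Phi$ in the Hardy space of exponent 2 or $\infty$ satisfies [Gar07, Chapter II, §4]
$$\log|\Phi(\omega+\delta+iy)|\le P_\delta\big[\log|\Phi(\omega+i\,\cdot)|\big](y).\tag{2.4}$$
The inequality extends to matrix-valued $\Phi$ by pairing with a constant matrix of norm one.

### 2.4 Gaussian interpolation

Changing the kernel changes both the friction and the law of the noise. We compute the combined effect by the classical Gaussian interpolation method; see [Tal11, §1.3].

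Let $\gamma_0,\gamma_1\in\mathcal K$ and $f=\gamma_1-\gamma_0$. Take independent noises $R_0,R_1$ with these covariances, independent of $v(0)$. For $\lambda\in[0,1]$, let $v=v_\lambda$ solve (2.1) with kernel $\gamma_0+\lambda f$ and noise $R_\lambda=\sqrt{1-\lambda}\,R_0+\sqrt\lambda\,R_1$. Along $v_\lambda$, define
$$Q(t,t')=\int_0^t\!\!\int_0^{t'}J(t,u)f(u-u')J(t',u')^\top du'du,$$
$$V(t)=\int_0^tJ(t,u)\Big[\tfrac12D^2F:Q(u,u)-(f*v)(u)\Big]du .$$

**Lemma 2.2.** *Let $\Phi\in C^2((\mathbb R^d)^n)$ have polynomially bounded derivatives up to order two. Then $\mathbb E\Phi(v_\lambda(t_1),\dots,v_\lambda(t_n))$ is continuous in $\lambda\in[0,1]$, and on $(0,1)$*
$$\frac d{d\lambda}\mathbb E\Phi=\mathbb E\Big[\sum_l\nabla_l\Phi\cdot V(t_l)+\frac12\sum_{j,l}\nabla_j\nabla_l\Phi:Q(t_j,t_l)\Big].\tag{2.5}$$

*Proof.* Condition on $v(0)$ and write the integrand as $\Psi(\lambda,R_\lambda)$, where the first argument specifies the friction kernel. By Lemma 2.1, $\Psi$ and the derivatives used below are bounded by $\Xi$. Dominated convergence gives continuity and
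$$\frac d{d\lambda}\mathbb E\Psi=\mathbb E\,\partial_\lambda\Psi+\mathbb E\,D_R\Psi\Big[\frac{R_1}{2\sqrt\lambda}-\frac{R_0}{2\sqrt{1-\lambda}}\Big].$$
Use the Karhunen–Loève expansions $R_i=\sum_k\zeta_{ik}e_{ik}$, with independent standard normals $\zeta_{ik}$ and $\sum_k\|e_{ik}\|_{L^2}^2<\infty$. Integration by parts in each $\zeta_{ik}$ turns the last term into
$$\frac12\sum_k\mathbb E\big(D_R^2\Psi[e_{1k},e_{1k}]-D_R^2\Psi[e_{0k},e_{0k}]\big).$$
For each realization of $J$, uniformly in $t,t'$,
$$\sum_k\mathcal Je_{ik}(t)\,\mathcal Je_{ik}(t')^\top=\int_0^t\!\!\int_0^{t'}J(t,u)\gamma_i(u-u')J(t',u')^\top du'du.$$
The chain rule and Lemma 2.1 now give (2.5). ∎

## 3 Proposed Method

### 3.1 Observation data

Let $t_l=l\Delta$ and $L\Delta=T$. We observe
$$Y_l^m=v^m(t_l)+\sigma\xi_l^m,\qquad 0\le l\le L,\quad1\le m\le M.$$
The $v^m$ are independent solutions of (2.1) with an unknown $\gamma\in\mathcal G$. The $\xi^m_l$ are independent standard normal vectors, independent of the solutions. The force, the law of $v(0)$ and $\sigma\ge0$ are known. We abbreviate $\eta^2=\sigma^2\Delta$ and $I_l=[t_l,t_{l+1}]$.

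### 3.2 Smoothed acceleration correlation

To estimate the correlation at lag $t$, we average products of increments. The lags range over a window of width $b$ and the starting times over a window of width $w$. Put $r=\lceil s\rceil-1$.

**Lemma 3.1.** *There are constants $c_0\ge8$ and $C_0$, depending only on $s$, with the following property. For $t\ge0$ and $c_0\Delta\le b\le w$ there are weights $(W_{jl})_{j,l\in\mathbb Z}$, continuous in $(t,w)$, such that:*

1. *$W_{jl}=0$ unless $t_l\in[w/4,3w/4]$ and $t_j-t_l-t\in[b/4,3b/4]$.*
2. *$\Delta^2\sum|W_{jl}|\le C_0$. First differences in $j$ or $l$ are bounded by $C_0\Delta/(b^2w)$, and mixed differences by $C_0\Delta^2/(b^3w)$.*
3. *$\sum W_{jl}\int_{I_j}\int_{I_l}P(u-u')\,du'du=P(t)$ for every polynomial $P$ of degree at most $r$.*

*Proof.* Fix $0\le\phi\in C_c^\infty(1/4,3/4)$ with integral one. Put $y_n=(t_n-t)/b$ and
$$W_{jl}=\frac{\phi(t_l/w)}{\Delta\sum_k\phi(t_k/w)}\cdot\frac{\phi(y_{j-l})\,\pi(y_{j-l})}{b},$$
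where $\pi$ is a polynomial of degree at most $r$. For large $c_0$, the first denominator lies in $[w/2,2w]$.

Testing property 3 on $((x-t)/b)^i$, $0\le i\le r$, gives a linear system for the coefficients of $\pi$ with right side $(1,0,\dots,0)$. Its matrix has entries $\int\phi(y)y^{i+k}dy+O(\Delta/b)$, uniformly in $t$. The limiting Gram matrix is positive definite. For large $c_0$ the system therefore has a unique, uniformly bounded solution. Properties 1 and 2 follow from the support of $\phi$, the mean value theorem and $b\le w$. ∎

Let $K$ be the constant of Theorem 4.3 below, or any fixed upper bound for it. We choose
$$p=\max\{4,\,s,\,512C_0^2K^2T^2\},\qquad w(t)=\frac{T-t}{p},\qquad b=\max\{c_0\Delta,\,(\eta^4/M)^{1/(2s+5)}\}.\tag{3.1}$$
For $0\le t\le T-pb$, take the weights of Lemma 3.1 with $w=w(t)$. Define the empirical correlation, and the corresponding smoothing of a function $a(u,u')$, by
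$$\tilde a(t)=\frac1M\sum_m\sum_{j,l}W_{jl}\,(Y^m_{j+1}-Y^m_j)(Y^m_{l+1}-Y^m_l)^\top,\qquad\mathcal Sa(t)=\sum_{j,l}W_{jl}\int_{I_j}\!\int_{I_l}a(u,u')\,du'du .$$
For $t>T-pb$, set both to zero. If $W_{jl}\ne0$ and $(u,u')\in I_j\times I_l$, then
$$j\ge l+2,\qquad t\le u-u'\le t+b,\qquad0\le u'\le u\le t+2w(t)\le T.\tag{3.2}$$
In particular, the two increments contain independent observation errors, so $\mathbb E\tilde a=\mathcal Sa_\gamma$.

### 3.3 Projected iteration

Let $\Pi$ be the nearest-point projection onto $\mathcal G$ for the Hilbert norm
$$\|f\|_*^2=\int_0^T(1-t/T)^{2p}|f(t)|^2dt .$$

**Algorithm 1.**

*Input:* the observations $Y_l^m$. *Output:* a kernel $\tilde\gamma\in\mathcal G$.

1. Compute $\tilde a$ and choose any $\theta_0\in\mathcal G$.
2. Iterate $\theta_{k+1}=\Pi(\tilde a-\mathcal SN_{\theta_k})$.
3. Return $\tilde\gamma=\lim_k\theta_k$.

The term $\mathcal SN_\theta$ is an expectation under the model with kernel $\theta$, so it can be approximated by simulation. The force is never evaluated at an observed velocity, and every iterate is a covariance.

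Obtaining a contraction by weighting the norm goes back to Bielecki [Bie56]. Here the estimate at lag $t$ also depends on the kernel at larger lags. For this reason the window and the weight both vanish at $T$.

## 4 Identifiability

### 4.1 The Sobolev loss

In this subsection time ranges over $[0,\infty)$. Put $h(t)=\mathbb E[v(t)v(0)^\top]$ and $g(t)=\mathbb E[F(t,v(t))v(0)^\top]-h'(t)$. Equation (2.1) gives $g=\gamma*h$, and this identity is all that we use. The loss of [LL24] is
$$\mathcal E(\theta)=\|g_\varepsilon-\theta*h_\varepsilon\|_{1,\omega}^2 .$$
With $z=\omega+iy$, and $s_{\min}$ denoting the smallest singular value, set
$$m(y)=(\alpha_1+\alpha_2|z|^2)\,s_{\min}(\hat h_\varepsilon(z))^2,\qquad M_\omega^\gamma=\sup_y\,(\alpha_1+\alpha_2|z|^2)\|\hat\gamma(z)\|_{\rm op}^2 .$$
The constant in (1.1) is $m_\omega=\inf m$. As in Szegő's theory of outer functions, we use a geometric mean instead:
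$$m_{\omega,0}=m_\omega,\qquad m_{\omega,\delta}=\inf_y\exp\big(P_\delta[\log m](y)\big)\quad(\delta>0).$$
Clearly $m_{\omega,\delta}\ge m_\omega$.

**Theorem 4.1.** *Suppose $e^{-\omega t}h_\varepsilon\in W^{1,1}(0,\infty)$ and $h_\varepsilon(0)$ is invertible. Then $m_{\omega,\delta}>0$ for every $\delta>0$, with the explicit bound (4.2). For all $\delta\ge0$ and $f\in L^2_\omega$,*
$$m_{\omega,\delta}\|f\|_{\omega+\delta}^2\le\|f*h_\varepsilon\|_{1,\omega}^2.\tag{4.1}$$

*Proof.* Let $\alpha=(\alpha_1+\alpha_2\omega^2)^{1/2}$ and $\ell=\sqrt{\alpha_2}\,h_\varepsilon'+(\alpha-\sqrt{\alpha_2}\,\omega)h_\varepsilon$. The function
$$G(z)=\big(\sqrt{\alpha_2}(z-\omega)+\alpha\big)\hat h_\varepsilon(z)=\sqrt{\alpha_2}\,h_\varepsilon(0)+\hat\ell(z)$$
is analytic on $\operatorname{Re}z>\omega$ and continuous up to the boundary. Its operator norm is bounded by some $G_+<\infty$, and $m(y)=s_{\min}(G(\omega+iy))^2$.

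Put $G_-=\frac12\sqrt{\alpha_2}\,s_{\min}(h_\varepsilon(0))$. Given $\delta>0$, choose $x\ge\delta$ with $\int_0^\infty e^{-(\omega+x)t}|\ell|\,dt\le G_-$. Then $|\det G|\ge G_-^d$ on $\operatorname{Re}z=\omega+x$. By (2.4), the nonnegative function $D(y)=\log\big(G_+^d/|\det G(\omega+iy)|\big)$ satisfies $P_xD\le d\log(G_+/G_-)$.

Comparing Poisson kernels gives $P_\delta D\le(x/\delta)P_xD$. Also $s_{\min}(G)\ge|\det G|/G_+^{d-1}$, so $m\ge G_+^2e^{-2D}$. Therefore
$$m_{\omega,\delta}\ge G_+^2\,(G_-/G_+)^{2dx/\delta}>0.\tag{4.2}$$

On the line $\operatorname{Re}z=\omega$ we have $m|\hat f|^2\le|\hat fG|^2$. With (2.3), this proves (4.1) for $\delta=0$. For $\delta>0$, (2.4) and Jensen's inequality give
$$|\hat f(\omega+\delta+iy)|^2\le\exp\big(P_\delta[\log|\hat fG|^2-\log m](y)\big)\le m_{\omega,\delta}^{-1}\,P_\delta\big[|\hat fG|^2\big](y).$$
Integrate in $y$ and apply (2.3). ∎

**Theorem 4.2.** *Let $h_\varepsilon$ be as in Theorem 4.1, let $\gamma\in L^2_\omega$, and suppose that*
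$$\mathsf e:=\sqrt{M_\omega^\gamma}\,\|h-h_\varepsilon\|_\omega+\|g-g_\varepsilon\|_{1,\omega}<\infty .$$
*For every $\delta\ge0$ the following hold.*

1. *Every $\theta\in L^2_\omega$ satisfies $\sqrt{m_{\omega,\delta}}\,\|\theta-\gamma\|_{\omega+\delta}\le\sqrt{\mathcal E(\theta)}+\mathsf e$. Moreover, $\inf\mathcal E\le\mathsf e^2$.*
2. *If $\theta$ minimizes $\mathcal E$ over a convex subset of $L^2_\omega$ containing $\gamma$, then $m_{\omega,\delta}\|\theta-\gamma\|^2_{\omega+\delta}\le\mathsf e^2$.*

*Proof.* Since $g_\varepsilon-\gamma*h_\varepsilon=(g_\varepsilon-g)+\gamma*(h-h_\varepsilon)$, identity (2.3) gives $\mathcal E(\gamma)\le\mathsf e^2$. Part 1 follows from (4.1) and the triangle inequality.

In part 2, $\theta*h_\varepsilon$ is the point nearest to $g_\varepsilon$ in a convex subset of $H^1_\omega$ containing $\gamma*h_\varepsilon$. Hence $\|(\theta-\gamma)*h_\varepsilon\|^2_{1,\omega}\le\mathcal E(\gamma)-\mathcal E(\theta)\le\mathsf e^2$, and (4.1) applies. ∎

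Taking $d=1$ and $\delta=0$ gives both parts of [LL24, Theorem 4.2]. The constant $M_\omega^\gamma$ is finite whenever $e^{-\omega t}\gamma\in W^{1,1}$. This includes the power-law kernel that [LL24] treats numerically.

The change of weight in (4.1) cannot be avoided in general. Take $d=1$, $\gamma=e^{-t}$, $v(0)=1$ and $F\equiv-\omega<0$. The exact correlation has $\hat h(z)=(1-\omega/z)/(z+\hat\gamma(z))$, which vanishes at $z=\omega$. By (2.3), the functions $f_n=e^{\omega t}\mathbf 1_{[0,n]}$ satisfy $\|f_n*h\|_{1,\omega}/\|f_n\|_\omega\to0$.

### 4.2 The acceleration correlation

The next theorem uses the fluctuation–dissipation relation to dispense with $g$. It needs no derivative of the kernel and no condition on $h$. It applies even when $v(0)=0$, in which case $h=g=0$.

**Theorem 4.3.** *Under Assumption 1 there is a constant $K$ such that, for all $\gamma_0,\gamma_1\in\mathcal K$ and $0\le t'\le t\le T$,*
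$$|N_{\gamma_1}(t,t')-N_{\gamma_0}(t,t')|\le K\int_0^t|\gamma_1-\gamma_0|.\tag{4.3}$$
*Consequently, in the norm of $L^2(0,T)$,*
$$e^{-KT}\|\gamma_1-\gamma_0\|\le\|a_{\gamma_1}(\cdot,0)-a_{\gamma_0}(\cdot,0)\|\le(1+KT)\|\gamma_1-\gamma_0\|.\tag{4.4}$$

*Proof.* Use the notation of Section 2.4. Apply Lemma 2.2 to the entries of $v(t)v(t')^\top$ and integrate in $\lambda$:
$$\mathbb E[v_1(t)v_1(t')^\top]-\mathbb E[v_0(t)v_0(t')^\top]=\int_0^1\mathbb E\big[V(t)v(t')^\top+v(t)V(t')^\top+Q(t,t')\big]d\lambda.\tag{4.5}$$
By (2.2), $|Q(u,u)|+|(f*v)(u)|\le\Xi\int_0^u|f|$. Since $(\mathcal Je)'(t)=e(t)+\int_0^t\partial_tJ(t,u)e(u)\,du$, it follows that
$$|V'(t)|\le\Xi\int_0^t|f|.$$
Differentiating $Q$ once in each variable gives
$$\begin{aligned}\partial_t\partial_{t'}Q-f(t-t')={}&\int_0^t\partial_tJ(t,u)f(u-t')\,du+\int_0^{t'}f(t-u')\,\partial_{t'}J(t',u')^\top du'\\&+\int_0^t\!\!\int_0^{t'}\partial_tJ(t,u)f(u-u')\,\partial_{t'}J(t',u')^\top du'du .\end{aligned}$$
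For $t'\le t$, the right side is bounded by $\Xi\int_0^t|f|$.

These bounds and Fubini's theorem allow us to take the mixed weak derivative of (4.5). Almost everywhere,
$$(N_{\gamma_1}-N_{\gamma_0})(t,t')=\int_0^1\mathbb E\big[V'(t)v'(t')^\top+v'(t)V'(t')^\top+\partial_t\partial_{t'}Q-f(t-t')\big]d\lambda .$$
The Cauchy–Schwarz inequality gives (4.3) almost everywhere, and continuity gives it everywhere.

Finally, put $e=a_{\gamma_1}(\cdot,0)-a_{\gamma_0}(\cdot,0)$, so that $|e(t)-f(t)|\le K\int_0^t|f|$. This gives the upper bound in (4.4). Gronwall's inequality gives $|f|\le|e|+(Ke^{K\cdot})*|e|$, and Young's inequality then gives the lower bound. ∎

## 5 Convergence Rates

### 5.1 Error of the proposed estimator

**Theorem 5.1.** *Let Assumption 1 hold and let $0<T_0<T$. For any data and any $\theta_0\in\mathcal G$, Algorithm 1 converges to a limit independent of $\theta_0$, and $\|\theta_k-\tilde\gamma\|_*\le C2^{-k}$. The bound (1.2) holds for all $\gamma\in\mathcal G$, all $M,L\ge1$ and all $\sigma\ge0$.*

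*Proof.* **Contraction.** Let $\theta,\theta'\in\mathcal G$ and $f=\theta-\theta'$. By (3.2), (4.3) and Lemma 3.1,
$$|\mathcal S(N_\theta-N_{\theta'})(t)|\le C_0K\int_0^{t+2w(t)}|f| .$$
Put $x=1-t/T$, so that $1-(t+2w(t))/T=x(1-2/p)$. Since $p\ge4$, we have $(1-2/p)^{-2p}\le256$. By Cauchy–Schwarz,
$$\Big(\int_0^{t+2w(t)}|f|\Big)^2\le T\|f\|_*^2\int_{x(1-2/p)}^1y^{-2p}dy\le\frac{256\,T}{p}\,x^{1-2p}\|f\|_*^2 .$$
Multiplying by $x^{2p}$ and integrating in $t$ yields
$$\|\mathcal S(N_\theta-N_{\theta'})\|_*^2\le\frac{128\,C_0^2K^2T^2}{p}\|f\|_*^2\le\frac14\|f\|_*^2 .$$
The projection $\Pi$ is nonexpansive, so the iteration is a contraction of $\mathcal G$ with factor $1/2$. This proves convergence.

Write $\mathcal S\gamma$ for $\mathcal S$ applied to $\gamma(u-u')$. Then $\mathbb E\tilde a=\mathcal S\gamma+\mathcal SN_\gamma$. Since $\Pi\gamma=\gamma$,
$$\|\tilde\gamma-\gamma\|_*\le\|\tilde a-\mathcal SN_{\tilde\gamma}-\gamma\|_*\le\|\tilde a-\mathbb E\tilde a\|_*+\|\mathcal S\gamma-\gamma\|_*+\tfrac12\|\tilde\gamma-\gamma\|_*.\tag{5.1}$$

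**Bias.** On an interval $I$ of length $b$, polynomial approximation in Sobolev spaces [DS80] and Sobolev embedding give
$$\inf_{\deg P\le r}\,\sup_I|\gamma-P|\le Cb^{s-1/2}|\gamma|_{H^s(I)},$$
where $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. For $t\le T-pb$, Lemma 3.1 and (3.2) therefore imply
$$|\mathcal S\gamma(t)-\gamma(t)|\le Cb^{s-1/2}|\gamma|_{H^s(t,t+b)}.$$
By Fubini's theorem, the integral of $|\gamma|^2_{H^s(t,t+b)}$ over these $t$ is at most $b|\gamma|^2_{H^s(0,T)}$. For $t>T-pb$, the error is at most $A$, and the weight is at most $(pb/T)^{2s}$ because $p\ge s$. Hence
$$\|\mathcal S\gamma-\gamma\|_*^2\le Cb^{2s}.\tag{5.2}$$

**Variance.** Fix $t\le T-pb$ and consider the contribution of one trajectory to $\tilde a(t)$. Write $\delta v_l=v(t_{l+1})-v(t_l)$, so that $\mathbb E|\delta v_l|^4\le C\Delta^4$. There are three kinds of terms.

The term $\sum W_{jl}\,\delta v_j\delta v_l^\top$ has second moment at most $C$, by Minkowski's inequality and $\Delta^2\sum|W_{jl}|\le C_0$.

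After summation by parts, one mixed term equals $\sigma\sum_j\xi_jZ_j^\top$, where $Z_j=\sum_l(W_{j-1,l}-W_{jl})\delta v_l$. Only $O(w/\Delta)$ of the $Z_j$ are nonzero, and each has $O(b/\Delta)$ summands. Thus $(\mathbb E|Z_j|^2)^{1/2}\le C\Delta/(bw)$. By independence of the $\xi_j$, the second moment of this term is at most $C\eta^2/(b^2w)$. The other mixed term obeys the same bound, with the roles of $j$ and $l$ exchanged.

After two summations by parts, the pure noise term equals
$$\sigma^2\sum_{j,l}(W_{jl}-W_{j-1,l}-W_{j,l-1}+W_{j-1,l-1})\,\xi_j\xi_l^\top .$$
It has $O(bw/\Delta^2)$ nonzero summands. They all have $j>l$ by (3.2), so they are orthogonal. Its second moment is therefore at most $C\eta^4/(b^5w)$.

Now $\eta^2b^{-2}\le1+T\eta^4b^{-5}$ and $(1-t/T)^{2p}/w(t)\le p/T$. Averaging over the independent trajectories and integrating in $t$ gives
$$\mathbb E\|\tilde a-\mathbb E\tilde a\|_*^2\le\frac CM\,(1+\eta^4b^{-5}).\tag{5.3}$$

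Insert (5.2), (5.3) and the value of $b$ from (3.1) into (5.1). Since $\|f\|_{L^2(0,T_0)}\le(1-T_0/T)^{-p}\|f\|_*$, we obtain (1.2). ∎

For fixed $\sigma$, the kernel is thus learned at the parametric rate $1/M$ once $\Delta\le M^{-5/(4s)}$. A similar transition is known in functional data analysis [CY11].

**Remark 5.2.** If $\mathcal SN_\theta$ is computed with error at most $\epsilon$ in $\|\cdot\|_*$, the $k$th iterate lies within $2\epsilon+C2^{-k}$ of $\tilde\gamma$.

The proof also applies with $\mathcal G$ replaced by any closed convex subset containing $\gamma$. This covers position-dependent forces $-\nabla U(x)$, where $U\in C^3$ has bounded Hessian and polynomially bounded third derivatives. Use the state $(x,v)$ and kernels $\operatorname{diag}(0,\gamma)$. The projection then involves only the velocity block of $\tilde a$, so positions need not be observed.

### 5.2 Lower bounds

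For a given force and initial law, define the minimax risk
$$\mathcal R=\inf_{\check\gamma}\sup_{\gamma\in\mathcal G}\mathbb E\|\check\gamma-\gamma\|^2_{L^2(0,T_0)},$$
where the infimum runs over all estimators based on the data of Section 3.1.

**Theorem 5.3.** *Suppose $\sigma^2\Delta\le1$. For every force and initial law satisfying Assumption 1,*
$$\mathcal R\ge c\Big[\frac1M+\Big(\frac{\sigma^4\Delta^2}M\Big)^{\frac{2s}{2s+5}}\Big].$$
*If $F=0$, then also $\mathcal R\ge c\Delta^{2s}$.*

In this range, (1.2) is therefore the optimal bound over the class of forces. It is also optimal for each individual force whenever $\Delta^{2s}$ is not the dominant term.

We use standard facts from [Tsy09, §2.4 and Theorem 2.12]. The squared Hellinger distance $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ is at most the Kullback–Leibler divergence and is subadditive over products. Assouad's lemma concerns laws indexed by $\kappa\in\{\pm1\}^n$. If neighbouring vertices satisfy $\mathsf H^2\le1$, then every estimator of $\kappa$ has expected Hamming error at least $n/16$ at some vertex. For such a family of data laws, rounding a kernel estimator to the nearest $\gamma_\kappa$ shows that
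$$\|\gamma_\kappa-\gamma_{\kappa'}\|^2_{L^2(0,T_0)}\ge\varrho\,|\kappa-\kappa'|^2\ \text{ for all }\kappa,\kappa'\quad\Longrightarrow\quad\mathcal R\ge\varrho n/16.\tag{5.4}$$

Two lemmas prepare the proof. The first constructs many kernels that remain covariances.

**Lemma 5.4.** *For all sufficiently small $\epsilon>0$ and all $n\ge1$, there are scalar functions $k_0$ and $\psi_1,\dots,\psi_n\in C_c^\infty(0,T_0)$ with $\|\psi_j\|_\infty\le\epsilon n^{-s-5/2}$ and the following property. For $\kappa\in[-1,1]^n$, the kernels $\gamma_\kappa=(k_0+\sum_j\kappa_j\psi_j'')I$ belong to $\mathcal G$, and*
$$\|\gamma_\kappa-\gamma_{\kappa'}\|^2_{L^2(0,T_0)}\ge c\,\epsilon^2n^{-2s-1}|\kappa-\kappa'|^2.\tag{5.5}$$

*Proof.* Fix $\chi\in C_c^\infty(0,T_0)$ with $0\le\chi\le1$ and $\chi=1$ on $[T_0/3,2T_0/3]$. Set $\nu_j=6\pi(n+j)/T_0$ and
$$k_0(t)=\epsilon_0n^{1/2-s}e^{-nt},\qquad\psi_j(t)=\epsilon n^{-s-5/2}\chi(t)\cos(\nu_jt).$$
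Orthogonality of the cosines on $[T_0/3,2T_0/3]$ gives (5.5).

Rescaling a Schwartz extension of $e^{-t}|_{[0,\infty)}$ shows that $\|k_0\|_{H^s(0,T)}\le C\epsilon_0$. Let $\psi=\sum_j\kappa_j\psi_j$, extended by zero. The Fourier transform $\mathcal F\chi$ decays rapidly, and the $\nu_j$ are equally spaced and of order $n$. Hence, for every $N$,
$$|\mathcal F(\psi'')(y)|\le C_N\,\epsilon\,n^{-s-5/2}\,y^2(1+|y|/n)^{-N}.\tag{5.6}$$
Taking $N>s+5/2$ gives $\|\psi''\|_{H^s}\le C\epsilon$. So the norm constraints defining $\mathcal G$ hold for small $\epsilon_0$ and $\epsilon$.

The even extension of $k_0$ has Fourier transform $2\epsilon_0n^{-s-1/2}/(1+y^2/n^2)$. By (5.6) with $N=4$, this dominates the transform of the even extension of $\psi''$ once $\epsilon\le c\epsilon_0$. The spectral density of $\gamma_\kappa$ is then nonnegative, so $\gamma_\kappa$ is a covariance. ∎

The second lemma shows that noisy data detect a perturbation only through its second primitive, whatever the force.

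**Lemma 5.5.** *Let $0<\eta\le1$, and let $\gamma_0,\gamma_1\in\mathcal K$ satisfy $\gamma_1-\gamma_0=\psi''I$ with $\psi\in C_c^\infty(0,T)$. Then the corresponding laws of one observed trajectory satisfy $\mathsf H^2\le C\eta^{-4}\|\psi\|_\infty^2$.*

*Proof.* Extend $\psi$ evenly and use the notation of Section 2.4. Integration by parts and (2.2) give, for every $C^1$ function $e$,
$$\Big|\int_0^tJ(t,u)e'(u)\,du\Big|\le\Xi\sup|e|.\tag{5.7}$$
Since $\psi''(u-u')=-\partial_u\partial_{u'}\psi(u-u')$, applying (5.7) in each variable gives $|Q|\le\Xi\|\psi\|_\infty$. Next,
$$\psi''*v=(\psi'*v)',\qquad|\psi'*v|=|\psi\,v(0)+\psi*v'|\le\Xi\|\psi\|_\infty.$$
Another application of (5.7) gives $|V|\le\Xi\|\psi\|_\infty$.

Let $\Phi_Y(x)$ be the density at $Y$ of the normal law with mean $x=(x_0,\dots,x_L)$ and covariance $\sigma^2I$. The observations have density $p_\lambda(Y)=\mathbb E\Phi_Y(v_\lambda(t_0),\dots,v_\lambda(t_L))$. With $\xi_l=(Y_l-v_\lambda(t_l))/\sigma$, Lemma 2.2 gives $\partial_\lambda p_\lambda=\mathbb E[\Phi_YS]$, where
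$$S=\frac1\sigma\sum_l\xi_l\cdot V(t_l)+\frac1{2\sigma^2}\sum_{j,l}(\xi_j\xi_l^\top-\delta_{jl}I):Q(t_j,t_l).$$
By Cauchy–Schwarz, $(\partial_\lambda p_\lambda)^2\le p_\lambda\,\mathbb E[\Phi_YS^2]$. For a fixed trajectory, the $\xi_l$ are independent standard normals under $\Phi_Y\,dY$. Therefore
$$\int\frac{(\partial_\lambda p_\lambda)^2}{p_\lambda}dY\le\frac1{\sigma^2}\sum_l\mathbb E|V(t_l)|^2+\frac1{2\sigma^4}\sum_{j,l}\mathbb E|Q(t_j,t_l)|^2\le C(\eta^{-2}+\eta^{-4})\|\psi\|_\infty^2 .$$
The claim follows from $\sqrt{p_1}-\sqrt{p_0}=\int_0^1\partial_\lambda p_\lambda/(2\sqrt{p_\lambda})\,d\lambda$ and Cauchy–Schwarz. ∎

*Proof of Theorem 5.3.* It suffices to obtain each term separately.

**Observation noise.** We may assume $\eta>0$. Use Lemma 5.4 with $n=\lceil(M/\eta^4)^{1/(2s+5)}\rceil$. By Lemma 5.5, the laws of the full data at neighbouring vertices satisfy
$$\mathsf H^2\le CM\eta^{-4}\epsilon^2n^{-2s-5}\le1$$
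for a small fixed $\epsilon$. By (5.4) and (5.5), $\mathcal R\ge cn^{-2s}$. Since $M/\eta^4\ge1$, this is at least $c(\eta^4/M)^{2s/(2s+5)}$.

**Number of trajectories.** For small fixed $\epsilon_0$, the kernels $\gamma^\mu=\epsilon_0\mu^{-1}e^{-\mu t}I$ with $\mu\in[1,2]$ belong to $\mathcal G$. Their noise is the stationary Ornstein–Uhlenbeck process $dR=-\mu R\,dt+\sqrt{2\epsilon_0}\,dB$. With $Z=R-\gamma^\mu*v$, equation (2.1) becomes
$$v'=F(t,v)+Z,\qquad dZ=-(\mu Z+\epsilon_0\mu^{-1}v)\,dt+\sqrt{2\epsilon_0}\,dB,\qquad Z(0)\sim\mathcal N(0,\epsilon_0\mu^{-1}I).$$
Here $v$ is a nonanticipating functional of $(v(0),Z)$ that does not depend on $\mu$. It has linear growth by the proof of Lemma 2.1, so Girsanov's theorem applies [KS91, §§3.5 and 5.3]. The Kullback–Leibler divergence between the laws of $(v(0),Z)$ at parameters $1$ and $\mu$ is
$$\frac d2(\mu-1-\log\mu)+\frac1{4\epsilon_0}\,\mathbb E\int_0^T\big|(\mu-1)Z+\epsilon_0(\mu^{-1}-1)v\big|^2dt\le C(\mu-1)^2 .$$
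Sampling and adding noise cannot increase it. Take $\mu=1+cM^{-1/2}$ with $c$ small, so that the full data satisfy $\mathsf H^2\le1$. Since $\|\gamma^\mu-\gamma^1\|_{L^2(0,T_0)}\ge c(\mu-1)$, (5.4) with $n=1$ gives $\mathcal R\ge c/M$.

**Sampling step.** Let $F=0$ and $\gamma=kI$ with $k$ scalar. Let $\rho$ solve $\rho'=-k*\rho$ with $\rho(0)=1$. Then $v=\rho\,v(0)+\rho*R$. We recall the classical computation of the covariance of $\rho*R$ [Fox77]. It equals $\Gamma(t,t')I$, where
$$\Gamma(t,t')=\int_0^t\!\!\int_0^{t'}\rho(u)\rho(u')\,k(t-t'-u+u')\,du'du .$$
Differentiating with $t-t'$ fixed gives $(\partial_t+\partial_{t'})\Gamma=-\rho(t)\rho'(t')-\rho'(t)\rho(t')$. Since $\Gamma$ vanishes on the axes,
$$\Gamma(t,t')=\rho(|t-t'|)-\rho(t)\rho(t').$$
Thus the law of the data depends on $k$ only through $(\rho(t_1),\dots,\rho(t_L))\in\mathbb R^L$.

Use Lemma 5.4 with $n=2L$. We parametrize signs as in Pinkus's proof of the Hobby–Rice theorem [Pin76]. For $x$ on the unit sphere of $\mathbb R^{L+1}$, divide $[0,n]$ into consecutive intervals of lengths $nx_0^2,\dots,nx_L^2$. Consider the step function equal to $\operatorname{sign}x_i$ on the $i$th interval, and let $\kappa_j(x)$ be its integral over $[j-1,j]$. The map $x\mapsto\kappa(x)\in[-1,1]^n$ is continuous and odd. There are at most $L$ breakpoints, so at least $L$ of its coordinates equal $\pm1$.

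The vector $(\rho(t_l))_{l=1}^L$ associated with $\gamma_{\kappa(x)}$ is continuous in $x$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm x$. The kernels $\gamma_{\kappa(x)}$ and $\gamma_{-\kappa(x)}$ then produce the same data law. By (5.5), their squared distance is at least $cn^{-2s}$. Hence $\mathcal R\ge c\Delta^{2s}$. ∎

## 6 Conclusion and future work

The error bound for the Sobolev loss holds for matrix kernels without decay, and a small change of weight makes its coercivity automatic. For ensemble data, a projected iteration on the acceleration correlation converges globally and attains the minimax rate jointly in the number of trajectories, the sampling step and the noise level.

Several questions remain open.

- We prove that the term $\Delta^{2s}$ is necessary only for $F=0$. For a fixed nonlinear force, higher moments might reveal the kernel between grid points.
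- The rates hold for $T_0<T$, with constants that we have not optimized and that grow with $T$. Rates on the half-line would need further assumptions on the dynamics.
- The estimator uses $s$, $A$, the temperature and the initial law. Adapting to these quantities, and testing the algorithm numerically, are left for future work.
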